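# Epidemic Propagation under Imitation on Undirected Networks: Convergence for Slow Learning and Approximate Universality for Fast Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SIS epidemic on a network of communities whose susceptible members adopt or abandon protection according to the replicator dynamics. We show that the rate of imitation decides whether the population can be relied on to learn an equilibrium. On every connected undirected network, with arbitrary community parameters, the protection game at endemic steady states has an ordinal potential. For sufficiently slow imitation, every trajectory that starts with some infection, and with both actions present in each community, converges to a Nash equilibrium. The bound on the rate is explicit and independent of network size and topology if, in each community, transmission under full protection exceeds recovery.

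For fast imitation, fix parameters at which a single population has an equilibrium with partial protection, and fix any rate above an explicit threshold. Then every Lipschitz flow on a compact trapping region can be simulated by the infection levels in a suitable undirected network, to any accuracy on each of infinitely many consecutive time windows. All individuals have the same parameters and contact rate, and only the community sizes and mixing pattern are chosen. In particular, chaos occurs without seasonality, delays or social influence in the payoffs.

## I. Introduction

The course of an infectious disease depends on the precautions that people take, and those precautions depend on the course of the disease. When behavior is fixed, the susceptible-infected-susceptible (SIS) model converges to an equilibrium on every connected network [9]. When behavior is strategic, predictions are usually based on Nash equilibria. Such predictions presume that a population which learns while the epidemic evolves will reach an equilibrium.

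Satapathi, Dhar, Hota and Srivastava [1], [2] examined this presumption by coupling the SIS model to the replicator dynamics. For one well-mixed population they classified the equilibria and their local stability, and in [1] they studied the limits of fast and slow imitation. Their simulations oscillate more as imitation becomes faster, but eventually settle.

Extensions to heterogeneous contacts have used special mixing patterns and separated timescales. For degree-based mixing, whose contact matrix has rank one, Satapathi and Hota [3] prove uniqueness of the endemic equilibrium of the reduced fast-imitation model and observe convergence numerically. Liu, Zhao and Zhu [4] analyze the equilibria of a related degree-based game with the epidemic at steady state. Trajanovski et al. [5] find a potential for a static protection game on the complete graph.

Persistent oscillations are known in models with further ingredients. These include payoffs that depend directly on the actions of others [6], [7], and delayed mitigation with seasonality, for which chaos has been found numerically [8]. Outside epidemiology, competitive systems [10] and replicator dynamics in matrix games [11] can reproduce essentially arbitrary dynamics. Those constructions are free to design the nonlinearities or the payoffs.

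Here we keep the disease, the payoffs and the learning rule of [1], and allow a general contact network. We prove two main results.

1. **Slow imitation finds an equilibrium on every connected undirected network** (Theorem 1). This is a global statement about the full coupled system, and the equilibrium need not be unique.
2. **Fast imitation can approximately reproduce any flow on a trapping region** (Theorem 2). This holds for suitable undirected networks of identical individuals, throughout the partial-protection regime of [1]. It holds above an explicit rate, and also at any rate at which even one such network has an asymptotically stable periodic orbit.

The results have a common explanation. Symmetry of contacts gives the game a potential, which slow imitation climbs. Fast imitation creates a periodic wave, and communities exposed to that wave no longer influence one another symmetrically on average.

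## II. Coupled SIS Epidemic and Evolutionary Behavioral Model on a Network

Consider $n$ communities. In community $i$, let $y_i$ be the infected fraction and $z_i$ the fraction of susceptible individuals who are unprotected. The force of infection is $\lambda=By$, where $B$ is a nonnegative matrix. Write $\beta_i:=\sum_jB_{ij}$ and $\bar\beta:=\max_i\beta_i$.

Protection costs $c_i>0$ and multiplies the risk of infection by $\alpha_i\in(0,1)$. Infection causes a loss $L_i>0$ and ends at rate $\gamma_i>0$. In [1], infected individuals converge to protection independently of the other variables, and we work on the invariant set where they have done so. With $q_i:=\alpha_i+(1-\alpha_i)z_i$, the dynamics are

$$
\begin{aligned}
\dot y_i&=q_i(1-y_i)\lambda_i-\gamma_iy_i,\\
\dot z_i&=\nu z_i(1-z_i)\big[c_i-L_i(1-\alpha_i)\lambda_i\big].
\end{aligned}\tag{1}
$$

The cube $[0,1]^{2n}$ is forward invariant. The parameter $\nu>0$ is the *imitation rate*. Up to a change of time unit, the two slow-fast systems of [1] correspond to $\nu=1/\epsilon$ and $\nu=\epsilon$. The second equation can be written as

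$$
\dot q_i=\rho_i(q_i)(\theta_i-\lambda_i),\qquad 
\rho_i(q):=\nu L_i(q-\alpha_i)(1-q),\qquad 
\theta_i:=\frac{c_i}{L_i(1-\alpha_i)}.\tag{2}
$$

A *Nash equilibrium* is a rest point of (1) with $z_i=1$ whenever $\lambda_i<\theta_i$, and $z_i=0$ whenever $\lambda_i>\theta_i$. A trajectory is *admissible* if $y(0)\ne0$ and $z(0)\in(0,1)^n$. We call the network

- *connected* if $B$ is nonzero and irreducible;
- *undirected* if $m_iB_{ij}=m_jB_{ji}$ for some community sizes $m_i>0$;
- *homogeneous* if $c_i,\alpha_i,L_i,\gamma_i$ do not depend on $i$ and $B=\beta A$ with $A$ row-stochastic.

Undirected networks include all weighted undirected graphs and the degree-based model of [3]. On a connected network, an admissible trajectory has $y(t)\in(0,1)^n$ for $t>0$.

A homogeneous network differs from the model of [1] only in who meets whom, with $\beta$ in the role of $\beta_p$. For such networks we use the thresholds of [1],

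$$
y_u^*:=1-\frac\gamma\beta,\qquad y_p^*:=1-\frac{\gamma}{\alpha\beta},\qquad a:=y^*_{\rm int}=\frac\theta\beta .
$$

In two of the three parameter regimes, the network has no effect on the limit.

**Proposition 1 (Regimes without partial protection).** *Consider an admissible trajectory on a connected homogeneous network, with any $\nu>0$.*

*(i) If $y_u^*<a$, then $(y_i,z_i)\to(\max\{y_u^*,0\},1)$ for all $i$.*

*(ii) If $a<y_p^*$, then $(y_i,z_i)\to(y_p^*,0)$ for all $i$.*

All proofs are in the Appendix. The remaining regime is

$$
y_p^*<a<y_u^*.\tag{3}
$$

Here a single population has a stable equilibrium **E3** with partial protection. Table I compares the two settings.

**Table I. Long-run behavior on connected homogeneous networks.**

| Regime | Stable state in [1] | Network and rate | Outcome |
|---|---|---|---|
| $y_u^*<a$ | **E1** or **E2** | any network, any $\nu$ | convergence to that state |
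| $a<y_p^*$ | **E4** | any network, any $\nu$ | convergence to that state |
| (3) | **E3** | any undirected network, $\nu<\nu_0$ | convergence to a Nash equilibrium |
| (3) | **E3** | suitable undirected network, $\nu>\nu_+$ | simulation of any target |
| (3) | **E3** | suitable directed network, any $\nu$ | simulation of any target |

## III. Convergence to Equilibrium under Slow Imitation

In this section the network is connected and undirected, and all parameters may vary between communities. Let $(x,x')_m:=\sum_im_ix_ix_i'$, with norm $\|\cdot\|$.

### A. A Potential for the Protection Game

Under a constant force of infection $l$, community $i$ has steady-state prevalence $h_i(l,q_i):=q_il/(\gamma_i+q_il)$. The force that would sustain the prevalence $y_i$ is

$$
\ell_i:=\frac{\gamma_iy_i}{q_i(1-y_i)}.
$$

Define

$$
E(y,q):=\sum_im_i\Big[y_i\ell_i-\int_{\theta_i}^{\ell_i}h_i(l,q_i)\,dl-\tfrac12y_i\lambda_i\Big],\qquad
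\Lambda_i(l,q_i):=\int_l^{\theta_i}\frac{\gamma_i s\,ds}{(\gamma_i+q_is)^2}.
$$

For fixed $q$, the function $E$ is an energy of Hopfield type [12]. Starting its integral at the indifference level $\theta_i$ links it to the game.

Let $\sigma(q)$ be the Perron eigenvalue of $\operatorname{diag}(q)B-\operatorname{diag}(\gamma)$. If $\sigma(q)>0$, the epidemic with frozen $q$ has a unique nonzero equilibrium $y^*(q)$, which lies in $(0,1)^n$ [9]. Put $\lambda^*(q):=By^*(q)$.

**Proposition 2 (Ordinal potential).** *On $\{\sigma>0\}$, the function $P(q):=E(y^*(q),q)$ is analytic and*

$$
\frac{\partial P}{\partial q_i}=m_i\Lambda_i(\lambda_i^*,q_i).
$$

*This derivative has the sign of the payoff advantage $c_i-L_i(1-\alpha_i)\lambda^*_i$ of remaining unprotected. Moreover, for every $y\in(0,1)^n$,*

$$
\min_i(\gamma_iy_i)\,\|y-y^*(q)\|\le\|\lambda-\ell\|.\tag{4}
$$

### B. Global Convergence

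The potential is useful only while $y$ tracks $y^*(q)$. Tracking fails during the bifurcation delay described in [1], when prevalence stays very small although $\sigma(q)>0$. The next lemma shows that such episodes cannot keep recurring.

**Lemma 1 (Bifurcation delay is transient).** *Suppose $\sigma(\mathbf 1)>0$. There are $\nu_1,\sigma_0,\mu>0$ such that, for $\nu<\nu_1$, every admissible trajectory satisfies $\sigma(q(t))\ge\sigma_0$ and $\min_i\gamma_iy_i(t)\ge\mu$ for all large $t$.*

**Theorem 1 (Convergence under slow imitation).** *For every connected undirected network there is $\nu_0>0$ such that, for $0<\nu<\nu_0$, every admissible trajectory of (1) converges to a Nash equilibrium.*

*If $\alpha_i\beta_i>\gamma_i$ for all $i$, one may take*

$$
\nu_0=\Big(1+\frac{2\bar\beta}{\mu}\Big)^{-2}\,
\min_i\frac{\alpha_i\gamma_i}{\gamma_i+\bar\beta}\;
\min_i\frac{64\,\alpha_i\gamma_i\theta_i}{L_i(1-\alpha_i)^2(\gamma_i+\max\{\bar\beta,\theta_i\})^2},\tag{5}
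$$

*where $\mu=\min_i\gamma_i\cdot\min_i\big(1-\gamma_i/(\alpha_i\beta_i)\big)$.*

The bound (5) depends on the network only through its row sums. In particular, when $\alpha\beta>\gamma$, one bound serves all connected undirected homogeneous networks.

**Remark 1.** The equilibrium need not be unique. Under (3), the two-community network in Lemma 3 below has a stable Nash equilibrium at which only one community protects itself. The state with both communities at **E3** is a second Nash equilibrium.

## IV. Coupled Epidemic-Behavioral Dynamics under Fast Imitation

From now on all networks are homogeneous, and their common parameters are fixed and satisfy (3).

### A. Simulation of Arbitrary Flows

A *target* consists of a Lipschitz vector field $f$ on $\mathbb R^d$, with flow $\varphi_t$, and a nonempty compact set $D$ with $\varphi_1(D)\subset\operatorname{int}D$.

**Definition 1.** A system with semiflow $\Phi_t$ *$\delta$-simulates* the target if there are a time $T>0$, a compact set $U$ of states, and an affine readout $\pi$ such that:

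- **(S1)** $\Phi_T(U)$ lies in the interior of $U$, relative to the state space.
- **(S2)** $\pi$ maps $U$ onto $D$ and has a continuous right inverse $D\to U$.
- **(S3)** $|\pi\Phi_{Tt}(w)-\varphi_t(\pi w)|<\delta$ for all $w\in U$ and $t\in[0,1]$.

By (S1), the estimate (S3) applies afresh on every window $[jT,(j+1)T]$. The conditions persist under small perturbations of the vector field that preserve the state space, because (S1) and (S3) are strict conditions on a compact set over a finite time. For our networks the readout is $\pi=\big((y_i-a)/\varsigma\big)_{i\le d}$ with $\varsigma>0$, that is, the rescaled prevalence in $d$ communities.

To state the threshold, let

$$
H_q(e):=\frac{\beta qe}{\gamma+\beta qe},\qquad a_-:=H_\alpha(a),\qquad a_+:=H_1(a).
$$

Condition (3) is equivalent to $a_-<a<a_+$. Put

$$
q^*:=\frac{\gamma}{\beta(1-a)},\quad b_*:=\frac{a_+-a}{a_+-a_-},\quad \mu_1:=\frac1{1-a},\quad\mu_2:=\frac1{1-a_-},
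$$

$$
\nu_+:=\frac{\gamma^2(\mu_1+\mu_2)(\mu_1\mu_2-b_*a_-/a)}{L\beta^2b_*a_-(1-a)(q^*-\alpha)(1-q^*)}.\tag{6}
$$

**Theorem 2 (Approximate universality).** *Assume (3). Fix $\nu$ such that either*

*(i) $\nu>\nu_+$, or*

*(ii) some undirected homogeneous network has a nonconstant, orbitally asymptotically stable periodic orbit at rate $\nu$.*

*Then, for every target and every $\delta>0$, some connected undirected homogeneous network $\delta$-simulates the target at rate $\nu$. If directed networks are allowed, this holds for every $\nu>0$.*

**Corollary 1 (Chaos).** *Assume (3) and $\nu>\nu_+$. There is a connected undirected homogeneous network on which (1) has positive topological entropy and a nonempty open set of admissible initial states whose trajectories do not converge.*

By Theorem 1, lowering $\nu$ sufficiently on this same network makes every admissible trajectory converge. The equilibria do not depend on $\nu$, so their location cannot reveal which behavior will occur.

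### B. From One Stable Wave to Arbitrary Dynamics

A large community can affect a small one while being almost unaffected in return. We idealize this as follows. A stochastic matrix $A$ is *layered* if its communities have levels $l(i)\in\{0,1,\dots\}$ and weights $m_i>0$ such that

- $A_{ij}=0$ when $l(j)>l(i)$;
- $m_iA_{ij}=m_jA_{ji}$ when $l(j)=l(i)$.

**Lemma 2 (Layered networks).** *Every layered matrix is a limit of connected undirected stochastic matrices.*

A *clock* is a layered network with a nonconstant, orbitally asymptotically stable periodic orbit.

**Proposition 3 (Existence of a clock).** *If $\nu>\nu_+$, there is a clock with four communities.*

**Proposition 4 (One clock suffices).** *If a clock exists at rate $\nu$, then for every target and every $\delta>0$, some layered network $\delta$-simulates the target at rate $\nu$.*

The key step in Proposition 4 concerns two communities in symmetric contact. If both are weakly exposed to the clock and their baseline risks differ, their average effects on each other are unequal. Breaking reciprocity by periodic modulation is a known idea in wave physics [16]. Here the epidemic supplies its own modulation.

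### C. Numerical Example

The timescale experiments in [1] use $c=1$, $\alpha=0.5$, $L=80$, $\beta=0.15$ and $\gamma=0.1$. These values give

$$
a=\tfrac16,\quad a_-=\tfrac19,\quad a_+=\tfrac15,\quad q^*=\tfrac45,\quad b_*=\tfrac38,\quad \nu_+=6.82 .
$$

The fast-imitation runs there with $\epsilon=0.1$ and $\epsilon=0.01$ correspond to $\nu=10$ and $\nu=100$, and they show damped oscillations. At either rate, the same individuals with the same contact rate generate chaos on a suitable undirected network.

## V. Conclusions

For the networked version of the model of [1], sufficiently slow imitation leads to a Nash equilibrium on every connected undirected network. In the partial-protection regime, fast imitation allows approximate simulation of arbitrary flows on trapping regions, even among identical individuals.

The networks in Theorem 2 depend on the target, the accuracy and $\nu$. Their communities have very unequal sizes, and the simulated motion has small amplitude. The theorem therefore describes what the model permits and makes no claim about typical networks. We do not claim that (5) or (6) is sharp. We also leave open whether $\nu_0$ can be chosen independently of the homogeneous network when $\alpha\beta\le\gamma$.

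## References

[1] A. Satapathi, N. K. Dhar, A. R. Hota, and V. Srivastava, "Epidemic propagation under evolutionary behavioral dynamics: Stability and bifurcation analysis," *American Control Conference*, 2022. arXiv:2203.10276.

[2] A. Satapathi, N. K. Dhar, A. R. Hota, and V. Srivastava, "Coupled evolutionary behavioral and disease dynamics under reinfection risk," arXiv:2209.07348.

[3] A. Satapathi and A. R. Hota, "Game-theoretic protection adoption against networked SIS epidemics," arXiv:2407.03126.

[4] S. Liu, Y. Zhao, and Q. Zhu, "Herd behaviors in epidemics: A dynamics-coupled evolutionary games approach," arXiv:2106.08998.

[5] S. Trajanovski, Y. Hayel, E. Altman, H. Wang, and P. Van Mieghem, "Decentralized protection strategies against SIS epidemics in networks," arXiv:1409.1730.

[6] K. Frieswijk, L. Zino, M. Ye, A. Rizzo, and M. Cao, "A mean-field analysis of a network behavioral-epidemic model," *IEEE Control Systems Letters*, vol. 6, pp. 2533–2538, 2022.

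[7] U. Maitra, K. Paarporn, and C. Eksin, "SIS epidemic containment under game-theoretic rational learning," arXiv:2610.03173.

[8] J. Wagner, S. Bauer, S. Contreras, L. Fleddermann, U. Parlitz, and V. Priesemann, "Societal self-regulation induces complex infection dynamics and chaos," arXiv:2305.15427.

[9] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

[10] S. Smale, "On the differential equations of species in competition," *Journal of Mathematical Biology*, vol. 3, pp. 5–7, 1976.

[11] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *Conference on Learning Theory*, 2021.

[12] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *PNAS*, vol. 81, pp. 3088–3092, 1984.

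[13] J. Yang, N. Kiyavash, and N. He, "Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems," *NeurIPS*, 2020.

[14] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, pp. 531–547, 2005.

[15] H.-R. Zhu and H. L. Smith, "Stable periodic orbits for a class of three dimensional competitive systems," *Journal of Differential Equations*, vol. 110, pp. 143–156, 1994.

[16] D. L. Sounas and A. Alù, "Non-reciprocal photonics based on time modulation," *Nature Photonics*, vol. 11, pp. 774–783, 2017.

[17] K. Funahashi and Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks*, vol. 6, pp. 801–806, 1993.

[18] J. Kennedy and J. A. Yorke, "Topological horseshoes," *Transactions of the AMS*, vol. 353, pp. 2513–2530, 2001.

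[19] F. W. Wilson, "Smoothing derivatives of functions and applications," *Transactions of the AMS*, vol. 139, pp. 413–428, 1969.

## Appendix

Differential inequalities for maxima and minima are understood almost everywhere. The symbol $\langle\cdot\rangle$ denotes the mean of a periodic function, and $\mathbf e_i$ is the $i$th unit vector.

### A. Proof of Proposition 1

The largest and smallest prevalences satisfy

$$
\dot y_{\max}\le\big[\beta\max_iq_i\,(1-y_{\max})-\gamma\big]y_{\max},\qquad
\dot y_{\min}\ge\big[\beta\min_iq_i\,(1-y_{\min})-\gamma\big]y_{\min}.
$$

Hence $\limsup y_{\max}\le\max\{y_u^*,0\}$ and $\liminf y_{\min}\ge y_p^*$.

In case (i), every $\lambda_i$ is eventually below $\theta$ by a fixed margin, so $z_i\to1$. In case (ii), every $\lambda_i$ is eventually above $\theta$ by a fixed margin, so $z_i\to0$. In both cases the $q_i$ have a common limit, and the two inequalities give the stated limit of $y$. ∎

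### B. Proof of Proposition 2

Since $h_i(\ell_i,q_i)=y_i$, the terms involving derivatives of $\ell_i$ cancel when $E$ is differentiated. Using $m_iB_{ij}=m_jB_{ji}$, we obtain

$$
\partial_{y_i}E=m_i(\ell_i-\lambda_i),\qquad \partial_{q_i}E=m_i\Lambda_i(\ell_i,q_i).\tag{7}
$$

At $y=y^*$ we have $\ell=\lambda$. For general $y$, it follows that

$$
\ell-\lambda=M(y-y^*),\qquad M:=\operatorname{diag}\Big(\frac{\gamma_i}{q_i(1-y_i)(1-y_i^*)}\Big)-B .
$$

The inequality $2x_ix_j\le x_i^2y_j^*/y_i^*+x_j^2y_i^*/y_j^*$ gives

$$
(x,Bx)_m\le\sum_im_i\frac{\lambda_i^*}{y_i^*}x_i^2=\sum_i\frac{m_i\gamma_ix_i^2}{q_i(1-y_i^*)}.
$$

Therefore

$$
(x,Mx)_m\ge\sum_i\frac{m_i\gamma_iy_ix_i^2}{q_i(1-y_i)(1-y_i^*)}\ge\min_i(\gamma_iy_i)\|x\|^2,\tag{8}
$$

and (4) follows by the Cauchy–Schwarz inequality.

At $y=y^*$, the matrix $M$ is the Jacobian of $\ell-\lambda$ in $y$, and it is invertible by (8). The implicit function theorem shows that $y^*(q)$, and hence $P$, is analytic. The formula for $\partial P/\partial q_i$ follows from (7). Finally, $\Lambda_i(l,q_i)$ has the sign of $\theta_i-l$. ∎

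### C. Proof of Lemma 1

Let $v(q)>0$ be the right eigenvector for $\sigma(q)$, normalized to have sum one. Both are smooth on the compact box of possible $q$. Put $\overline u:=\max_iy_i/v_i$ and $\underline u:=\min_iy_i/v_i$.

At an index attaining the maximum, the identity $q_i(Bv)_i=(\gamma_i+\sigma)v_i$ gives

$$
\dot y_i\le y_i\big[\sigma-q_i(Bv)_i\,\overline u\big].
$$

The reverse inequality holds with $\underline u$ at an index attaining the minimum. Since $\dot q=O(\nu)$, there is a constant $C$, independent of $\nu$ and of the trajectory, such that

$$
\dot{\overline u}\le\overline u\,(\sigma+C\nu-\overline u/C),\qquad
\dot{\underline u}\ge\underline u\,(\sigma-C\nu-C\underline u),\qquad|\dot\sigma|\le C\nu.\tag{9}
$$

Choose $u_0>0$ so that $\overline u\le u_0$ implies $\lambda_i\le\theta_i/2$ for all $i$. Then choose $\sigma_0\in(0,\sigma(\mathbf 1))$ and $t_0>0$ with $2C\sigma_0+C/t_0\le u_0$. Set $\nu_1:=\sigma_0/(C(t_0+2))$.

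Let $\nu<\nu_1$, and suppose that $t\ge t_0$ and $\sigma(q(t))\le\sigma_0$. Then $\sigma+C\nu\le2\sigma_0$ throughout $[t-t_0,t]$. The function $s\mapsto2C\sigma_0+C/s$ is a supersolution of $\dot u=u(2\sigma_0-u/C)$, so $\overline u(t)\le u_0$. At such a time, each $\log(z_i/(1-z_i))$ increases at rate at least $\nu c_i/2$.

The function $\sigma$ is nondecreasing in each $q_i$. Thus, after time $t_0$, it cannot decrease while it is at most $\sigma_0$. Nor can it remain at most $\sigma_0$ forever, since then $q\to\mathbf 1$. Hence $\sigma\ge\sigma_0$ eventually. The second inequality in (9) now gives $\liminf\underline u\ge\sigma_0/(2C)$, which supplies $\mu$. ∎

### D. Proof of Theorem 1

If $\sigma(\mathbf 1)\le0$, the computation leading to (9), applied with the fixed vector $v(\mathbf 1)$, gives $\dot{\overline u}\le-\overline u^{\,2}/C$. Then $y\to0$ and $z\to\mathbf 1$, which is a Nash equilibrium. Assume from now on that $\sigma(\mathbf 1)>0$.

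**Step 1: A priori bounds.** For $\nu<\nu_1$, Lemma 1 gives

$$
\liminf\sigma(q(t))>0,\qquad\liminf\min_i\gamma_iy_i(t)\ge\mu.\tag{10}
$$

If $\alpha_i\beta_i>\gamma_i$ for all $i$, then (10) holds for every $\nu$, with the explicit $\mu$ of the theorem. Indeed, $\sigma(q)\ge\min_i(\alpha_i\beta_i-\gamma_i)$, and a smallest coordinate of $y$ satisfies

$$
\dot y_i\ge\alpha_i\beta_iy_i\big(1-\gamma_i/(\alpha_i\beta_i)-y_i\big).
$$

It therefore suffices to prove convergence when (10) holds and $\nu$ is below the right side of (5) for that $\mu$. From $\dot y_i\le\bar\beta(1-y_i)-\gamma_iy_i$ we also have

$$
\liminf q_i(1-y_i)\ge\frac{\alpha_i\gamma_i}{\gamma_i+\bar\beta}.\tag{11}
$$

**Step 2: A Lyapunov function.** Let $V:=E(y,q)-2P(q)$. Combinations of this kind are used in the analysis of gradient descent-ascent [13]. Write $r:=\lambda-\ell$ and $\Delta_i:=\theta_i-\lambda_i$, so that

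$$
\dot y_i=q_i(1-y_i)r_i,\qquad \dot q_i=\rho_i\Delta_i .
$$

The integrand defining $\Lambda_i$ lies in $[0,1/(4q_i)]$. By (7) and Proposition 2,

$$
\partial_{y_i}V=-m_ir_i,\qquad
\partial_{q_i}V=m_i\Big[-\Lambda_i(\lambda_i,q_i)+\frac{\psi_i}{4q_i}\Big],\tag{12}
$$

where $|\psi_i|\le|r_i|+2|\lambda_i-\lambda_i^*|$. The matrix $B$ is self-adjoint for $(\cdot,\cdot)_m$, so its norm is at most $\bar\beta$. Hence (4) yields

$$
\|\psi\|\le\kappa\|r\|,\qquad\kappa:=1+\frac{2\bar\beta}{\min_i\gamma_iy_i}.
$$

We use three elementary estimates. First, bounding the denominator in the integral for $\Lambda_i$ gives

$$
\Lambda_i(\lambda_i,q_i)\Delta_i\ge b_i\Delta_i^2,\qquad b_i:=\frac{\gamma_i\theta_i}{2(\gamma_i+\max\{\bar\beta,\theta_i\})^2}.
$$

The other two are

$$
\frac{|\Delta_i\psi_i|}{4q_i}\le\frac{b_i}2\Delta_i^2+\frac{\psi_i^2}{32b_iq_i^2},\qquad
\frac{\rho_i}{q_i^2}\le\frac{\nu L_i(1-\alpha_i)^2}{4\alpha_i}.
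$$

Substituting these in (12), we obtain

$$
\dot V\le-\Big[\min_iq_i(1-y_i)-\nu\kappa^2\max_i\frac{L_i(1-\alpha_i)^2}{128\,\alpha_ib_i}\Big]\|r\|^2-\frac12\sum_im_ib_i\rho_i\Delta_i^2.\tag{13}
$$

By (5), (10) and (11), the bracket is eventually bounded below by a positive constant.

**Step 3: Convergence to one point.** Write $z_i=\sin^2\phi_i$ with $\phi_i\in(0,\pi/2)$. Then

$$
\dot\phi_i=\tfrac14\nu L_i(1-\alpha_i)\Delta_i\sin2\phi_i,\qquad
\rho_i=\tfrac14\nu L_i(1-\alpha_i)^2\sin^22\phi_i .
$$

Let $S:=\big(\|r\|^2+\sum_i\Delta_i^2\sin^22\phi_i\big)^{1/2}$. By (12) and (13), there is $C>0$ such that, for large $t$,

$$
\dot V\le-S^2/C,\qquad|\nabla_{y,\phi}V|\le CS,\qquad|(\dot y,\dot\phi)|\le CS.
$$

By (10) and (11), the tail of the trajectory lies in a compact set near which $V$ is analytic in $(y,\phi)$. Thus $V$ decreases to a value $V_\infty$, which it takes on the whole limit set.

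We finish with the standard Łojasiewicz argument [14]. Near any point $p$, an analytic function satisfies $|V-V(p)|^\vartheta\le C|\nabla V|$ for some $C>0$ and $\vartheta\in(0,1)$. By compactness, one such inequality holds near the entire limit set. Consequently, for large $t$,

$$
-\frac{d}{dt}(V-V_\infty)^{1-\vartheta}\ge S/C'
$$

as long as $V>V_\infty$. If $V$ reaches $V_\infty$, then $S=0$ afterwards. In either case $S$ is integrable, so the trajectory has finite length and converges to a rest point.

Since $\frac d{dt}\log\frac{z_i}{1-z_i}=\nu L_i(1-\alpha_i)\Delta_i$, a positive limit of $\Delta_i$ forces $z_i\to1$, and a negative limit forces $z_i\to0$. The rest point is therefore a Nash equilibrium. ∎

### E. Proof of Lemma 2 and Construction of Constant Backgrounds

Let $l_{\max}$ be the highest level. For $\tau>0$, define positive symmetric weights by

$$
w_{ij}=w_{ji}:=\tau^{l(i)}m_iA_{ij}+\tau^{l_{\max}+1}\qquad\text{when } l(j)\le l(i).
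$$

The stochastic matrix with entries $w_{ij}/\sum_sw_{is}$ is connected and undirected. As $\tau\to0$, we have $w_{ij}/(\tau^{l(i)}m_i)\to A_{ij}$ for all $i,j$. Hence this matrix tends to $A$. ∎

For homogeneous networks, call $e_i:=(Ay)_i$ the *exposure* of community $i$, and put $k:=\nu L(1-\alpha)\beta$. Then (1) becomes

$$
\dot y_i=\beta q_i(1-y_i)e_i-\gamma y_i,\qquad\dot z_i=kz_i(1-z_i)(a-e_i).
$$

**Lemma 3 (Background pair).** *For every $\nu>0$ and every compact $I\subset(a_-,a_+)$, some undirected two-community network has an exponentially stable Nash equilibrium with $z=(1,0)$ and $I\subset(y_2,y_1)$.*

*Proof.* Choose $e_1<a<e_2$, and put $y_1:=H_1(e_1)$ and $y_2:=H_\alpha(e_2)$. If $e_1,e_2$ are close to $a$, the interval $(y_2,y_1)$ contains $I$, $e_1$ and $e_2$. So $Ay=e$ for a positive stochastic $2\times2$ matrix $A$, and every such matrix is undirected.

With $z=(1,0)$ this is a Nash equilibrium, and its Jacobian is block triangular. The $z$-block has eigenvalues $-k|a-e_i|$. The $y$-block is $-\operatorname{diag}(q_i(1-y_i))M$, which is Hurwitz by (8). ∎

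Place this pair at level $0$, at its equilibrium. By dividing contacts between the two members, a community at a higher level can direct any share of its contacts to a *background* with any prescribed constant prevalence in $I$.

### F. Proof of Proposition 3

We use the following theorem of Zhu and Smith [15]. Consider an analytic vector field on an open convex subset of $\mathbb R^3$, and assume:

- its Jacobian is everywhere irreducible, with nonpositive off-diagonal entries;
- all trajectories eventually remain in one compact subset of the domain;
- it has exactly one equilibrium, which is unstable and has negative Jacobian determinant.

Then it has a nonconstant, orbitally asymptotically stable periodic orbit.

**Step 1: The network.** Fix $b\in(0,b_*)$. Above a background pair, place communities $1$ and $2$, with weights $1$ and $b$. Community $2$ meets only community $1$. Community $1$ directs a share $b$ of its contacts to community $2$, and the rest to the background value $(a-ba_-)/(1-b)$. This value lies in $(a,a_+)$ because $b<b_*$.

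Restrict to the invariant set on which the background is at equilibrium and $z_2=0$. With $u:=\log(z_1/(1-z_1))$ and $q=q_1(u)$, we get

$$
\begin{aligned}
\dot u&=-kb(y_2-a_-),\\
\dot y_1&=\beta q(1-y_1)\big[a+b(y_2-a_-)\big]-\gamma y_1,\\
\dot y_2&=\alpha\beta(1-y_2)y_1-\gamma y_2
\end{aligned}\tag{14}
$$

on $\mathbb R\times(0,1)^2$.

**Step 2: Instability.** The only equilibrium is $(q,y_1,y_2)=(q^*,a,a_-)$. In these coordinates its Jacobian is

$$
\begin{bmatrix}0&0&-\beta b\rho(q^*)\\(1-a)\theta&-\gamma\mu_1&\gamma b\\0&\gamma a_-/a&-\gamma\mu_2\end{bmatrix},
$$

with characteristic polynomial

$$
p^3+\gamma(\mu_1+\mu_2)p^2+\gamma^2(\mu_1\mu_2-ba_-/a)\,p+b\gamma\beta^2a_-(1-a)\rho(q^*).
$$

All coefficients are positive, so the determinant is negative. Since $\nu>\nu_+$, we can take $b$ so close to $b_*$ that the constant term exceeds the product of the two middle coefficients. By the Routh–Hurwitz criterion, two roots then have positive real part.

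**Step 3: Competitive coordinates.** Let $Q(u):=\int_0^uq_1(s)\,ds$, which is increasing and convex. Replace $y_1$ by

$$
w:=\log(1-y_1)-\frac\beta kQ(u).
$$

The domain becomes the convex set $\{w+\beta Q(u)/k<0,\ 0<y_2<1\}$. The function $y_1=1-\exp(w+\beta Q(u)/k)$ has negative partial derivatives in both $w$ and $u$. Direct differentiation gives

$$
\dot w=\frac{\gamma y_1}{1-y_1}-\theta q_1(u).
$$

Thus $\partial_u\dot w$, $\partial_w\dot y_2$, $\partial_u\dot y_2$ and $\partial_{y_2}\dot u$ are negative, and the other two off-diagonal entries vanish. The Jacobian is irreducible and has the required signs.

**Step 4: Dissipativity.** The exposure of community $1$ is at least $a-ba_->0$. So $y_1$, and then $y_2$, eventually lie in a fixed compact subinterval of $(0,1)$.

For frozen $q$, the $(y_1,y_2)$ system is cooperative, and its right side is nondecreasing in $q$. Its equilibria correspond to fixed points of

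$$
y_2\mapsto H_\alpha\big(H_q(a+b(y_2-a_-))\big).
$$

This map of $[0,1]$ into itself is concave and positive at $0$, so its fixed point is unique. Evaluating the map at $a_-$ shows that the fixed point exceeds $a_-$ for $q=1$ and is below $a_-$ for $q=\alpha$.

The solutions starting at $(0,0)$ and $(1,1)$ converge monotonically to this equilibrium. By comparison and continuity, there are $u_0,t_0,c_0>0$ with the following property. If $u\ge u_0$ throughout $[t-t_0,t]$, then $\dot u(t)\le-c_0$. If $u\le-u_0$ throughout that interval, then $\dot u(t)\ge c_0$. Since $|\dot u|\le k$, every trajectory eventually satisfies $|u|\le u_0+kt_0$.

The Zhu–Smith theorem now gives an orbitally asymptotically stable periodic orbit of (14).

**Step 5: Transverse stability.** On this orbit $\langle y_2\rangle=a_-$, since $u$ is periodic. Also $y_2$ is not constant, since otherwise $y_1$ and $u$ would be constant too. Divide the last equation of (14) by $1-y_2$ and average. Strict convexity gives

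$$
\alpha\beta\langle y_1\rangle=\gamma\Big\langle\frac{y_2}{1-y_2}\Big\rangle>\frac{\gamma a_-}{1-a_-}=\alpha\beta a .
$$

Hence the log-odds of $z_2$, whose derivative is $k(a-y_1)$, fall by at least a fixed amount per period near the orbit.

Let $n(t)$ collect $z_2$ and the deviation of the background pair from its equilibrium. While a trajectory stays near the orbit, $|n(t)|\le Ce^{-t/C}|n(0)|$. Take a smooth strict Lyapunov function $V_0$ for the orbit of (14), which exists by [19]. Along the full system, $\dot V_0$ differs from its value for (14) by $O(|n|)$. So $V_0(t)\le V_0(0)+O(|n(0)|)$, which proves stability. Since $n(t)\to0$, we also have $V_0\to0$. The orbit is therefore asymptotically stable in the four-community network. ∎

### G. Proof of Proposition 4

We first reduce the target to a quadratic system, in the spirit of approximation by recurrent neural networks [17]. We then build that system from small groups of communities.

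**Lemma 4 (Quadratic systems suffice).** *Every target is $\delta$-simulated by a vector field on some $\mathbb R^N$ of the form*

$$
G(v)=G(0)+Jv+g\sum_{i>d}v_i^2\,\mathbf e_i,\qquad g>0,\tag{15}
$$

*where $J$ is a real matrix. One may take $T=1$, the set $D':=D\times[-2,-\tfrac12]^{N-d}$, and the first $d$ coordinates as readout.*

*Proof.* Let $\Omega_0$ be a closed ball whose interior contains $\varphi_{[0,1]}(D)$. Consider the functions $\sqrt{1+w\cdot x}$ for which $|w\cdot x|\le\frac12$ on $\Omega_0$. Their closed span in $C(\Omega_0)$ contains all their $w$-derivatives at $w=0$. These are nonzero multiples of all the monomials, so the span is dense.

We may thus approximate $f$ uniformly on $\Omega_0$ by $-\sum_jf_j\sqrt{1+w_j\cdot x}$, with $f_j\in\mathbb R^d$. Consider

$$
\dot x=\sum_jf_jp_j,\qquad\dot p_j=g\,(p_j^2-1-w_j\cdot x).
$$

While $x\in\Omega_0$, the interval $[-2,-\frac12]$ is strictly invariant for each $p_j$, and $\dot x$ is bounded independently of $g$. The error $d_j:=p_j+\sqrt{1+w_j\cdot x}$ satisfies

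$$
\dot d_j=g\big(p_j-\sqrt{1+w_j\cdot x}\big)d_j+O(1).
$$

The factor in parentheses is at most $-1$, so $|d_j(t)|\le2e^{-gt}+O(1/g)$. Choose the approximation of $f$ accurate enough, and then $g$ large enough. Gronwall's inequality keeps $x(t)$ in $\Omega_0$ and arbitrarily close to $\varphi_t(x(0))$ on $[0,1]$, uniformly over $D'$. This gives (S1)–(S3). ∎

Until the last step of the proof, keep the clock on its periodic orbit, with arbitrary phase, and treat backgrounds as constants. Some prevalence on the orbit is nonconstant, since otherwise every $z_i$ would be monotone and periodic, hence constant. Let $\zeta(t)$ be that prevalence minus its mean.

A *device* consists of one or two communities of equal size, with an input $\xi$ near a nominal value $\xi^0$. We use three types.

| Device | Exposure | Nominal input |
|---|---|---|
| Regulator | $e=y/2+\xi$ | $\xi^0=a/2$ |
| Saturator | $e=\xi$ | $\xi^0\in(a_-,a)$ |
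| Modulated pair | $e_r=s\,y_{3-r}+\xi_r+\varepsilon\zeta(t)$, $r=1,2$ | distinct $\xi_1^0,\xi_2^0\in(a_-,a)$ |

**Lemma 5 (Device responses).** *There are arbitrarily small $s,\varepsilon>0$ for which the following holds. Each device has a nonempty compact set $X$ of states, a compact neighborhood $\Xi$ of $\xi^0$, and a smooth response $R$ on $\Xi$ such that:*

*(a) For every continuous input with values in $\Xi$, trajectories from $X$ lie in the relative interior of $X$ for $t>0$.*

*(b) For constant $\xi\in\Xi$, the time average of the device's prevalence tends to $R(\xi)$. The convergence is uniform in $\xi$, the initial state in $X$ and the clock phase.*

*(c) The regulator has $R(\xi)=2(a-\xi)$. The saturator has $R'>0>R''$. For the modulated pair, the matrix $DR(\xi^0)$ is not symmetric.*

*Proof.* The regulator has an interior equilibrium with $y=2(a-\xi)$. At $\xi^0$ its Jacobian has trace $\gamma/2-\gamma/(1-a)<0$ and positive determinant. Take $X$ to be a small ellipse on which the flow contracts in the corresponding quadratic norm, and then take $\Xi$ small. This gives (a) and (b).

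For the other devices, let $X$ be given by $0\le y_r\le1$ and $\frac12\le z_r\le1$. For small $s,\varepsilon$ and $\Xi$, the exposures stay in a compact subset of $(0,a)$. So $z_r$ increases to $1$ exponentially fast. The $y$-equations contract in the maximum norm at rate at least $\gamma-\beta s$. All trajectories therefore approach a unique constant or periodic solution, uniformly, and this solution is smooth in the parameters. This proves (a) and (b). For the saturator, $R=H_1$.

It remains to prove the asymmetry. Put $\chi_r:=\gamma+\beta\xi_r^0$. On functions with the period of the clock, define

$$
\mathcal K_r:=\Big(\frac d{dt}+\chi_r+\varepsilon\beta\zeta\Big)^{-1},\qquad K_r:=\Big(\frac d{dt}+\chi_r\Big)^{-1}.
$$

For $s=0$, the periodic solution has $1-y_r=\gamma\mathcal K_r1$. Its linear response to an additional periodic exposure $x(t)$ is

$$
\mathcal L_rx:=\beta\gamma\,\mathcal K_r\big[(\mathcal K_r1)\,x\big].
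$$

Differentiating the coupled equations with respect to $\xi_1$ and $\xi_2$ gives

$$
\frac{\partial R_2}{\partial\xi_1}-\frac{\partial R_1}{\partial\xi_2}
=s\big(\langle\mathcal L_2\mathcal L_11\rangle-\langle\mathcal L_1\mathcal L_21\rangle\big)+O(s^2).\tag{16}
$$

Let $*$ denote the adjoint for the inner product $\langle xx'\rangle$. The expansion $\mathcal K_r=K_r-\varepsilon\beta K_r\zeta K_r+O(\varepsilon^2)$ yields

$$
\begin{aligned}
\mathcal L_r1&=\beta\gamma\,\mathcal K_r^21=\frac{\beta\gamma}{\chi_r^2}\big[1-\varepsilon\beta(K_r+\chi_rK_r^2)\zeta\big]+O(\varepsilon^2),\\
\mathcal L_r^*1&=\beta\gamma(\mathcal K_r1)(\mathcal K_r^*1)=\frac{\beta\gamma}{\chi_r^2}\big[1-\varepsilon\beta(K_r+K_r^*)\zeta\big]+O(\varepsilon^2).
\end{aligned}
$$

Write $\langle\mathcal L_2\mathcal L_11\rangle=\langle(\mathcal L_2^*1)(\mathcal L_11)\rangle$ as a product of means plus a covariance, and do the same with the indices exchanged. The products of means cancel exactly in (16), because $\langle\mathcal L_r^*1\rangle=\langle\mathcal L_r1\rangle$.

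At frequency $\omega$, the multiplier of $K_r+K_r^*$ is $2\chi_r/(\chi_r^2+\omega^2)$. The real part of the multiplier of $K_r+\chi_rK_r^2$ is $2\chi_r^3/(\chi_r^2+\omega^2)^2$. By Parseval's identity, the coefficient of $s$ in (16) equals

$$
\varepsilon^2\,\frac{4\beta^4\gamma^2(\chi_1^2-\chi_2^2)}{\chi_1\chi_2}
\sum_\omega\frac{\omega^2|\hat\zeta_\omega|^2}{(\chi_1^2+\omega^2)^2(\chi_2^2+\omega^2)^2}+O(\varepsilon^3).
$$

Since $\chi_1\neq\chi_2$ and $\zeta$ is nonconstant, this is nonzero for small $\varepsilon>0$. Fix such an $\varepsilon$, and then take $s>0$ small. ∎

We now assemble a network for the field $G$ of Lemma 4.

**Step 1: Wiring.** Take $N$ *host* communities of weight $1$, and let $y\in[0,1]^N$ now denote their prevalences. Attach finitely many devices, indexed by $j$. Device $j$ has prevalence vector $y^j$, a coefficient $\kappa_j>0$, and a small nonnegative matrix $W_j$ with one row per device community and one column per host. Its communities have weight $\eta\kappa_j$, where $\eta>0$ will be small.

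Community $r$ of device $j$ directs a share $(W_j)_{ri}$ of its contacts to host $i$. Host $i$ directs a share $\eta\kappa_j(W_j)_{ri}$ back. The internal shares are $\frac12$ for a regulator and $s$ for a modulated pair. Each member of a modulated pair also directs a share $\varepsilon$ to the clock community that defines $\zeta$.

All remaining contacts go to backgrounds. For a scale $\varsigma>0$ to be fixed below, choose them so that the device inputs and host exposures are

$$
\xi^j=\xi^{0,j}+W_j(y-a\mathbf 1),\qquad
e=a\mathbf 1+\eta\Big(\sum_j\kappa_jW_j^\top\big[y^j-R_j(\xi^{0,j})\big]-\varsigma^2G(0)\Big).\tag{17}
$$

For small $s,\varepsilon,W_j,\eta$, the required background values lie in $(a_-,a_+)$. They are close to $a$ for hosts and regulators, and close to the nominal inputs for the other devices. Lemma 3 supplies them. Placing all hosts and devices in one level, above the clock and the background pair, gives a layered network.

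**Step 2: Choosing the devices.** Define the combined response near $x=0$ by

$$
F(x):=\sum_j\kappa_jW_j^\top\big[R_j(\xi^{0,j}+W_jx)-R_j(\xi^{0,j})\big].
$$

The possible matrices $DF(0)$ form a convex cone. For any vector $w\ge0$, a saturator contributes a positive multiple of $ww^\top$ and a regulator contributes a negative multiple. So the cone contains every symmetric matrix.

Attach the two members of a modulated pair to distinct hosts $i$ and $i'$. By Lemma 5(c), the antisymmetric part of its contribution is a nonzero multiple of $\mathbf e_i\mathbf e_{i'}^\top-\mathbf e_{i'}\mathbf e_i^\top$. Exchanging the hosts reverses the sign. Hence the cone contains every real matrix. Choose a family of devices with response $F_1$ such that $DF_1(0)=-J$.

Next, attach a saturator and a regulator to each host $i>d$, with coefficients for which their linear terms cancel. The regulator is affine and the saturator has $R''<0$. After scaling the coefficients, this second family has response

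$$
F_2(x)=-g\sum_{i>d}x_i^2\,\mathbf e_i+O(|x|^3).
$$

Use both families, multiplying the coefficients of the first by $\varsigma$. Then $F=\varsigma F_1+F_2$, and uniformly for bounded $v$,

$$
G(0)-\varsigma^{-2}F(\varsigma v)=G(v)+O(\varsigma).\tag{18}
$$

The matrices $W_j$ and the sets $\Xi_j$ do not depend on $\varsigma$.

**Step 3: The averaged field.** For each host, replace $z_i$ by $Y_i:=H_{q_i}(a)\in(a_-,a_+)$. By (2),

$$
\dot Y_i=\Theta(Y_i)(a-e_i)
$$

for a smooth positive function $\Theta$. Write $Y=a\mathbf 1+\varsigma v$, and define

$$
G^\varsigma_i(v):=\frac{\Theta(a+\varsigma v_i)}{\Theta(a)}\big[G(0)-\varsigma^{-2}F(\varsigma v)\big]_i .
$$

Let $\Omega$ be a closed ball whose interior contains the $G$-trajectories from $D'$ over $[0,1]$. By (18), we can fix $\varsigma$ so small that:

- $G^\varsigma$ also $\delta$-simulates the target on $D'$, with those trajectories in the interior of $\Omega$;
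- $a\mathbf 1+\varsigma\Omega\subset(a_-,a_+)^N$;
- $\xi^{0,j}+\varsigma W_j\Omega\subset\operatorname{int}\Xi_j$ for every $j$.

**Step 4: Averaging.** Put $T:=1/(\eta\varsigma\Theta(a))$. Let $U'$ be the compact set of host and device states for which

$$
(y-a\mathbf 1)/\varsigma\in D',\qquad|y-Y|_\infty\le\sqrt\eta,\qquad\text{device $j$ is in $X_j$ for every $j$}.
$$

All estimates in this step are uniform over $U'$ and the clock phase, and hold as long as $v\in\Omega$. By (17), $\dot Y=O(\eta)$ and

$$
\frac d{dt}(y_i-Y_i)=-(\gamma+q_i\theta)(y_i-Y_i)+O(\eta).
$$

For small $\eta$, it follows that $|y-Y|_\infty<\sqrt\eta$ for $t>0$. The device inputs then stay in $\Xi_j$, and each device stays in the interior of $X_j$ by Lemma 5(a).

Divide time into intervals of a fixed length $t_1$. On an interval starting at $t$, the input of device $j$ differs from the constant $\xi^{0,j}+\varsigma W_jv(t)$ by $O(\sqrt\eta+\eta t_1)$. Choose $t_1$ large, and then $\eta$ small. By Lemma 5(b) and continuous dependence, the mean of $y^j$ over the interval is then arbitrarily close to $R_j(\xi^{0,j}+\varsigma W_jv(t))$. Summing over the intervals gives, as $\eta\to0$,

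$$
v(Tt)=v(0)+\int_0^tG^\varsigma\big(v(Tt')\big)\,dt'+o(1),\qquad0\le t\le1 .
$$

By Gronwall's inequality, $v(Tt)$ is uniformly close to the $G^\varsigma$-trajectory from $(y(0)-a\mathbf 1)/\varsigma$. In particular it does not leave $\Omega$ for $t\le1$. The same approximation holds for $(y(Tt)-a\mathbf 1)/\varsigma$.

Hence, for small $\eta$, conditions (S1) and (S3) hold on $U'$ for every clock phase, with $\pi=((y_i-a)/\varsigma)_{i\le d}$. For (S2), send $x\in D$ to $y=Y=a\mathbf 1+\varsigma(x,-1,\dots,-1)$, with fixed device states. Fix such an $\eta$.

**Step 5: Releasing the clock and the background.** The lower levels form an autonomous system. In it, the product of the clock orbit and the background equilibrium is a compact asymptotically stable set. Sublevel sets of a Lyapunov function give arbitrarily small compact neighborhoods $X_0$ of this set that the time-$T$ map sends into their own interior. By continuous dependence on $[0,T]$, the set $U:=X_0\times U'$ satisfies (S1)–(S3) when $X_0$ is small enough. ∎

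### H. Proof of Theorem 2

Under (i), Proposition 3 provides a clock. Under (ii), the given network is a clock with one level. Proposition 4 then provides a layered network that $\delta$-simulates the target. By Lemma 2 and the persistence of (S1)–(S3), a nearby connected undirected homogeneous network does so too.

The clock was needed only for the antisymmetric part of $DF(0)$. If directed contacts are allowed, let a saturator be exposed to host $i'$ while host $i$ is exposed to the saturator. This contributes a positive multiple of $\mathbf e_i\mathbf e_{i'}^\top$, so the cone in Step 2 again contains every matrix. Backgrounds, regulators and saturators exist for every $\nu>0$, and the remaining steps are unchanged. Finally, replace $A$ by $(1-\tau)A+\tau\mathbf 1\mathbf 1^\top/n$ with small $\tau>0$ to make the network connected. ∎

### I. Proof of Corollary 1

Take as target a suspension of a four-strip Smale horseshoe in a trapping solid torus $D\subset\mathbb R^3$, with return time $\frac12$. A cross-section contains a square $\Sigma$ with disjoint vertical strips $\Sigma_1,\dots,\Sigma_4$. The return map sends each strip to a horizontal strip lying strictly between the top and bottom of $\Sigma$. The images of its two vertical sides lie strictly outside $\Sigma$, one to the left and one to the right.

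Apply Theorem 2 with small $\delta$. By (S3), the readout of a trajectory from $U$ moves by at least a fixed distance in every window. So no such trajectory converges. By (S1), $U$ contains a nonempty open set of admissible states.

The set $U^+:=\Phi_{[0,T]}(U)$ is compact and forward invariant. Applying (S3) on two consecutive windows shows that (S3) holds on $U^+$ with error $C\delta$, where $C$ depends only on $f$.

Before choosing $\delta$, fix a small $\tau>0$ such that $1/(2\tau)$ is an integer and the sets $\varphi_{[-2\tau,2\tau]}(\Sigma_j)$ are disjoint. Let $\hat\Sigma:=\varphi_{[-\tau,\tau]}(\Sigma)$, define $\hat\Sigma_j$ in the same way, and let $\vartheta\in[-\tau,\tau]$ be the time coordinate on $\hat\Sigma$. For $w\in U^+$ with $\pi w\in\hat\Sigma$, define the continuous map

$$
\Psi(w):=\Phi_{T(1/2-\vartheta(\pi w))}(w).
$$

The point $\pi\Psi(w)$ lies within $C\delta$ of the corresponding image under the return map.

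We use the crossing argument of [18]. Call a path in $U^+$ *crossing* if its readout stays in $\hat\Sigma$ and joins the left and right faces. One exists by (S2). For small $\delta$ and each $j$, every crossing path has a subpath with readout in $\hat\Sigma_j$ whose image under $\Psi$ is again crossing. By induction, all $4^p$ itineraries of length $p$ occur.

Round the times of the successive visits down to multiples of $\tau T$. Each rounded increment takes at most three values. Hence at least $(4/3)^p$ trajectories with distinct itineraries share the same rounded times. For any two of them, there is a rounded time at which their readouts lie within $O(\delta)$ of two different sets $\varphi_{[-2\tau,2\tau]}(\Sigma_j)$. These trajectories are therefore separated on $[0,pT]$ by a distance independent of $p$. The topological entropy is at least $T^{-1}\log(4/3)>0$. ∎
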